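\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cR}{\mathcal R}
\newcommand{\I}{\mathbb I}
\newcommand{\sD}{\mathsf D}

\begin{document}

\title{\bf Minimax Regret of Distributionally Robust Individualized Treatment Rules under Smooth Covariate-Dependent Source Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An individualized treatment rule learned from several sources can be protected against posterior shift by maximizing its worst-case value over mixtures of the sources. The unknown part of the mixing weights is usually taken to be constant, although the composition of a target population can vary with the covariates in an unknown way. We let this part be any simplex-valued function of $p$ covariates whose derivatives of integer order $\gamma\ge1$ are bounded by a fixed positive constant. For a fixed number of sources, under bounded outcomes, overlap, $\tau$-H\"older nuisance functions with $\tau\ge1$ and a margin condition with exponent one, we prove that the minimax worst-case regret is
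\[
n^{-\{\tau+\min(\tau,\,\gamma,\,p/2)\}/(2\tau+p)}
\]
up to logarithmic factors. When $\gamma<\min(\tau,p/2)$, protection against smooth weights is polynomially harder to learn than protection against either constant weights or completely unrestricted weights. The rate is attained by a sequence of debiased max--min problems. The lower bound shows that a transport cost, arising among patients whose treatment is not in doubt, determines how many other patients should be treated.
\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) maps a patient's covariates to a treatment. In a single population, the optimal rule treats when the conditional average treatment effect (CATE) is positive, and only errors near the decision boundary are costly. Under a margin condition the regret is therefore much smaller than the estimation error \citep{at07,qm11}. For a $\tau$-smooth CATE in $p$ dimensions and margin exponent one, an estimation error of $n^{-\tau/(2\tau+p)}$ becomes a regret of $n^{-2\tau/(2\tau+p)}$.

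Often the data come from several sources with different treatment effects, and no outcomes are available from the target population. A natural model is that the target consists of latent subgroups resembling the sources. The target CATE is then a mixture of the source CATEs, weighted by the subgroup probabilities given the covariates. These probabilities are unknown \emph{functions}. \citet{cui26} start from this model and propose the prior information-based distributionally robust ITR (PDRO-ITR), which maximizes the worst-case value over the weights $\delta\omega(x)+(1-\delta)\rho$. Here $\omega(x)$ is the vector of source-membership probabilities and $\rho$ is an unknown \emph{constant} probability vector. Their risk bound evaluates the estimated rule at one least favorable distribution. This leaves open how well one can learn a rule that is protected against the unknown functions in the motivating model, when the learned rule is itself judged by its worst case.

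Related multi-source methods also use constant weights. They include maximin effects and their nonlinear extensions \citep{mb15,wbg23}, maximin projection learning \citep{shi18}, minimax regret estimation of the CATE \citep{zhi24}, and the root-$n$ bounds of \citet{ca25} for policy classes of finite complexity. For divergence balls around one distribution, \citet{mo21} study robust ITRs and \citet{mandal26} obtains fast rates under a margin condition. \citet{dhn23} find dimension-dependent rates for worst-subpopulation losses, where smoothness is assumed of the conditional risk and is not a restriction on the shift. We are not aware of earlier minimax rates for treatment rules under smooth unknown mixing weights.

In this paper, $\rho$ is a function with bounded derivatives of integer order $\gamma\ge1$. Throughout, the number of sources is fixed, outcomes are bounded, and overlap holds. We prove the following.
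\begin{itemize}
\item[(i)] {\it Minimax rate:} For $\tau$-H\"older nuisance functions, $\tau\ge1$, and margin exponent one, the minimax worst-case regret has exponent $\{\tau+\min(\tau,\gamma,p/2)\}/(2\tau+p)$. Propensity scores, membership probabilities and covariate distributions are unknown, and covariate shift is allowed.

\item[(ii)] {\it Intermediate robustness can be the hardest:} Under the same conditions, if $\gamma<\min(\tau,p/2)$, the rate is polynomially slower than the rates for constant weights and for unrestricted weights. The smooth uncertainty set contains the first of these sets and is contained in the second. For Lipschitz weights this occurs whenever $\tau>1$ and $p\ge3$.

\item[(iii)] {\it Arbitrary pilot estimators:} Given nuisance estimators with known pointwise fourth-moment accuracy $\varepsilon_n$, and margin exponent $\alpha\in(0,1]$, our procedure has regret at most of order $\varepsilon_n^{1+\alpha}+n^{-1/2}+\varepsilon_n(n\varepsilon_n^2)^{-\gamma/p}$, up to a logarithm. The least favorable weights need not be unique, and no curvature condition is imposed.

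\item[(iv)] {\it An unavoidable transport term:} Under these conditions, no procedure improves the last two terms in (iii) by more than logarithmic factors, even in a randomized trial with known design.
\end{itemize}

The exponent $(\tau+\gamma)/(2\tau+p)$ is familiar from density estimation under Wasserstein and related losses \citep{singh18,nwb22}. \citet{liang19} and \citet{nwr22} show by moment matching that estimating a Wasserstein distance is nearly as hard as estimating the distribution. We use that technique, which goes back to \citet{lns99}. However, hardness of estimating an optimal value does not imply hardness of finding a good rule. The main new step is a construction in which the transport cost determines the optimal decision although the margin condition holds for every admissible weight function. Our upper bound combines one-step debiasing \citep{dml18}, used for constant aggregation weights by \citet{wbg23}, with iterated localization in the spirit of \citet{kolt06} and a multiscale bound in the style of \citet{dudley69}.

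Section 2 sets up the notation. Section 3 defines the uncertainty sets and the robust ITR, and Section 4 gives the estimation procedure. Section 5 states the upper and lower bounds, and Section 6 discusses their scope. All proofs are in the Supplementary Materials.

\section{Preliminaries}

There are $K\ge2$ sources. We observe $n$ independent copies of $(X,S,A,Y)$, where $X\in\mathcal X=[0,1]^p$ and $S\in\{0,1,\dots,K\}$. If $S=s\ge1$, the individual comes from source $s$, receives treatment $A\in\{0,1\}$, and has outcome $Y=Y(A)$. Within each source, $A$ is independent of $\{Y(0),Y(1)\}$ given $X$. If $S=0$, the individual comes from the target and only $X$ is recorded; we then set $A=Y=0$. Write
\[
C_s(x)=E\{Y(1)-Y(0)\mid X=x,S=s\},\qquad \omega_s(x)=P(S=s\mid X=x,S\ne0).
\]
Let $P^{(t)}$ and $E^{(t)}$ refer to the law of $X$ given $S=0$. An ITR is a measurable function $d:\mathcal X\to[0,1]$, giving the probability of treatment. Following \citet{cui26}, we measure its value by its gain over treating nobody. If the target CATE is $f$, this is $E^{(t)}\{f(X)d(X)\}$.

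It is convenient to collect all nuisance functions in one vector. Let $Z\in\mathbb R^{4K+1}$ have coordinates
\[
\I(S=0),\qquad \I(S=s,A=a),\qquad Y\I(S=s,A=a)\qquad(1\le s\le K,\ a=0,1).
\]
Let $\theta=(q_0,q_{sa},m_{sa})$ be the Lebesgue density defined by $E\{Z\varphi(X)\}=\int\theta\varphi$ for bounded $\varphi$. Unlabeled integrals are Lebesgue integrals over $\mathcal X$. Then
\begin{equation}\label{eq:prim}
C_s=\frac{m_{s1}}{q_{s1}}-\frac{m_{s0}}{q_{s0}},\qquad
\omega_s=\frac{q_{s0}+q_{s1}}{\sum_{j=1}^K(q_{j0}+q_{j1})},
\end{equation}
and the target covariate density is $q_0/\pi_0$, where $\pi_0=P(S=0)$. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

\section{Methodology}

\subsection{Uncertainty sets with covariate-dependent deviations}

Fix $\delta\in[0,1)$ and let $\mathcal P$ be the probability simplex in $\mathbb R^K$. Each function $\rho:\mathcal X\to\mathcal P$ defines a candidate target, whose conditional law of the potential outcomes mixes the source laws with weights $\delta\omega_s(x)+(1-\delta)\rho_s(x)$. Its CATE is
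\[
f_\rho=\rho^\top G,\qquad G_s=\delta\sum_{j=1}^K\omega_jC_j+(1-\delta)C_s .
\]
For an integer $\gamma\ge1$ and $L\ge0$, let $\cR_{\gamma,L}$ consist of those $\rho$ whose components lie in the Sobolev space $W^{\gamma,\infty}$ and have all partial derivatives of order $\gamma$ bounded by $L$ in absolute value. Let $\cR_{\rm all}$ consist of all measurable $\rho$. Then
\[
\cR_{1,0}\subset\cR_{\gamma,L}\subset\cR_{\rm all}.
\]
The class $\cR_{1,0}$ consists of the constant weights and gives the uncertainty set of \citet{cui26}. The class $\cR_{1,L}$ gives Lipschitz weights.

For a given class $\cR$, define
\begin{gather*}
V(d,\rho)=E^{(t)}\{f_\rho(X)d(X)\},\qquad W(d)=\inf_{\rho\in\cR}V(d,\rho),\\
W^*=\sup_dW(d),\qquad R(d)=W^*-W(d).
\end{gather*}
We call $R(d)$ the worst-case regret. A bound $R(d)\le r$ guarantees a value of at least $W^*-r$ in every candidate target.

\subsection{Motivating example}

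Let $K=2$, let $X$ be uniform on $[0,1]$, and let $\omega_1=\omega_2=1/2$. Take $C_1(x)=c+(2x-1)$ and $C_2(x)=c-(2x-1)$, where $c=(1-\delta)/4$.

Under constant weights, the maximin rule treats everyone and guarantees the value $c$. But if $\rho_1(x)=1-x$, then $f_\rho(x)=c-(1-\delta)(2x-1)^2$ and this rule has value $-(1-\delta)/12$. A linear change in composition makes the PDRO-ITR worse than treating nobody.

Unrestricted weights can be too cautious. Their maximin rule is $\I(\min_sG_s>0)$, which here treats a quarter of the population and has value $(1-\delta)/16$ when $\rho_1=1/2$. If $|\rho_1'|\le1/4$, integration by parts shows that treating everyone guarantees at least $(1-\delta)/6$. The classes $\cR_{\gamma,L}$ allow such knowledge to be used.

\subsection{The distributionally robust ITR}

The following consequence of the minimax theorem extends the characterization in \citet{cui26}.

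\begin{theorem}\label{thm:saddle}
Let $G$ be bounded, and let $\cR$ be $\cR_{\gamma,L}$ or $\cR_{\rm all}$. Then
\[
W^*=\min_{\rho\in\cR}E^{(t)}\{f_\rho(X)_+\},
\]
and $W$ has a maximizer $d^*$. For every minimizer $\rho^*$, with $f^*=f_{\rho^*}$, we have $d^*=\I(f^*>0)$ almost surely on $\{f^*\neq0\}$. Moreover, every ITR $d$ satisfies
\begin{equation}\label{eq:basic}
R(d)\ \ge\ V(d^*,\rho^*)-V(d,\rho^*)=E^{(t)}\big(|f^*|\,|d-d^*|\big).
\end{equation}
\end{theorem}

We call $\rho^*$ least favorable. For constant weights, the right side of \eqref{eq:basic} is the risk bounded by \citet{cui26}. It can be much smaller than $R(d)$, because the weights that are worst for $d$ need not be close to $\rho^*$.

\section{Estimation procedure}

Put $g=q_0G$, so that
\[
U(d,\rho):=\int d\,\rho^\top g=\pi_0V(d,\rho).
\]
By \eqref{eq:prim}, $g(x)=\Phi\{\theta(x)\}$ for a known rational map $\Phi$ that is homogeneous of degree one. For a constant $M>1$, let $\Theta$ be the box in which $q_0,q_{sa}\in[1/M,M]$ and $|m_{sa}|\le M$. The map $\Phi$ is smooth on a neighborhood of $\Theta$. We take $\cR=\cR_{\gamma,L}$ and $n\ge4$.

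\medskip\noindent\textbf{Step 1: Pilot estimation.}

Use the first $\lceil n/2\rceil$ observations to construct an estimator $\widehat\theta:\mathcal X\to\Theta$ by any method. Let $\varepsilon_n$ denote its accuracy, in the sense of Condition (C3) below. Set $\widehat g=\Phi(\widehat\theta)$.

\medskip\noindent\textbf{Step 2: Debiased scores.}

For each remaining observation, compute
\[
\widehat\Gamma_i=\nabla\Phi\{\widehat\theta(X_i)\}Z_i\in\mathbb R^K,
\]
where $\nabla\Phi$ is the Jacobian. These scores correct simultaneously for errors in the outcome regressions, propensity scores, membership probabilities and target density.

\medskip\noindent\textbf{Step 3: Resolution of the correction.}

Partition $\mathcal X$ into cubes of side $2^{-j}$. Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree less than $\gamma$ on each cube, applied componentwise. For Lipschitz weights, $\Pi_j$ takes cell averages. Let $J$ be the smallest nonnegative integer with $2^{Jp}\ge n\varepsilon_n^2$.

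\medskip\noindent\textbf{Step 4: Localized max--min updates.}

Set $T=\lfloor\log_2n\rfloor-1$. From the remaining observations, form disjoint batches $I_1,\dots,I_T$ of sizes $n_k=\lfloor n2^{k-T-2}\rfloor$. Starting from $\widehat d_0=0$, define for $k=1,\dots,T$
\begin{equation}\label{eq:Uhat}
\widehat U_k(d,\rho)=\int\big(d\rho-\widehat d_{k-1}\Pi_J\rho\big)^\top\widehat g
+\frac1{n_k}\sum_{i\in I_k}\widehat d_{k-1}(X_i)\,(\Pi_J\rho)(X_i)^\top\widehat\Gamma_i .
\end{equation}
Let $\widehat d_k$ maximize $\min_{\rho\in\cR}\widehat U_k(d,\rho)$ to within $1/n$, and output $\widehat d=\widehat d_T$. For measurability, take $\widehat d_k$ to be the first such rule in a fixed $L^1$-dense sequence of ITRs.

Each update maximizes a concave function of $d$. The pilot contributes a first-order error only through the change from the previous rule and through the fine-scale part $\rho-\Pi_J\rho$ of the weights.

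\section{Theoretical Results}

We use the following conditions.
\begin{itemize}
\item[(C1)] $|Y|\le1$, and $\theta(x)\in\Theta$ for all $x$.
\item[(C2)] For some $\alpha\in(0,1]$ and some least favorable $\rho^*$, $P^{(t)}\{|f^*(X)|\le t\}\le Mt^\alpha$ for all $t>0$.
\item[(C3)] $\sup_xE|\widehat\theta(x)-\theta(x)|^4\le M'\varepsilon_n^4$, for a constant $M'$ and a known $\varepsilon_n\in[n^{-1/2},1]$.
\item[(C4)] Every coordinate of $\theta$ has H\"older norm of order $\tau$ at most $M$. That is, with $l=\lceil\tau\rceil-1$, its derivatives up to order $l$ are bounded by $M$, and those of order $l$ are $(\tau-l)$-H\"older with constant $M$.
\end{itemize}

Condition (C1) imposes boundedness and overlap. Condition (C2) is the margin condition used by \citet{cui26}. It holds with $\alpha=1$ when $f^*(X)$ has a bounded density. Condition (C3) is pointwise, so it is stronger than an integrated squared error bound. Under (C1) and (C4), a piecewise polynomial estimator satisfies it with $\varepsilon_n=n^{-\tau/(2\tau+p)}$. Constants in $\lesssim$ and $\gtrsim$ depend only on $p,K,\delta,\gamma,L,M,M',\alpha$ and $\tau$.

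The first result relates the regret to the pilot error without a margin condition.

\begin{lemma}\label{lem:oracle}
Suppose that (C1) holds and $\cR=\cR_{\gamma,L}$. Put $e=\max_s|\widehat g_s-g_s|$ and $g^*=q_0f^*$, for any least favorable $\rho^*$. Then
\begin{align*}
ER(\widehat d)\lesssim{}&E\int\Big(e-\frac{|g^*|}8\Big)_++E\int|\widehat\theta-\theta|^2+L2^{-J\gamma}E\int e\\
&+n^{-1/2}\Big\{1+L\sum_{j=1}^J2^{j(p/2-\gamma)}\Big\}.
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose that (C1)--(C3) hold. If $\cR=\cR_{\gamma,L}$, then
\begin{equation}\label{eq:upper}
ER(\widehat d)\lesssim\varepsilon_n^{1+\alpha}+n^{-1/2}
+\I(L>0)\,\varepsilon_n(n\varepsilon_n^2)^{-\gamma/p}(\log n)^{\I(p=2\gamma)} .
\end{equation}
If $\cR=\cR_{\rm all}$, the rule $\I(\min_s\widehat g_s>0)$ has expected regret $\lesssim\varepsilon_n^{1+\alpha}$.
\end{theorem}

We call the last term in \eqref{eq:upper} the transport term. It is absent for constant weights and for unrestricted weights. The next theorem shows that it is necessary in between. As in the structure-agnostic formulation of \citet{bkw23}, the learner is given an accurate pilot for free. Infima are over all measurable, possibly randomized, procedures $\widetilde d$.

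\begin{theorem}\label{thm:lower}
Let $\cR=\cR_{\gamma,L}$ with $L>0$. There is a law $P^\circ$ with infinitely differentiable $\theta^\circ$ such that the following holds for $M$ sufficiently large. Let $\mathcal N(\varepsilon)$ be the set of laws that satisfy (C1), (C2) with $\alpha=1$, and $\sup_x|\theta(x)-\theta^\circ(x)|\le\varepsilon$. For all sufficiently large $n$ and all $\varepsilon\in[n^{-1/2},1]$,
\begin{equation}\label{eq:lower}
\inf_{\widetilde d}\sup_{P\in\mathcal N(\varepsilon)}E_PR(\widetilde d)\gtrsim
n^{-1/2}+\frac{\varepsilon(n\varepsilon^2)^{-\gamma/p}}{\log n\,\log\log n}.
\end{equation}
The bound holds even if the law of $(X,S,A)$ is known. If $p\ge2\gamma$, the second term remains a lower bound when $E_PR(\widetilde d)$ is replaced by $W^*-\min_{\rho\in\cR}E_PV(\widetilde d,\rho)$.
\end{theorem}

The last statement shows that the transport term persists when the target is fixed before the data are drawn. We now state the main result.

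\begin{theorem}\label{thm:main}
Fix $p\ge1$, $K\ge2$, $\delta\in[0,1)$, $\tau\ge1$, an integer $\gamma\ge1$ and $L>0$, and let $M$ be sufficiently large. For a weight class $\cR$, let $\mathfrak M_n(\cR)=\inf_{\widetilde d}\sup_PE_PR(\widetilde d)$. The supremum is over the laws that satisfy (C1), (C4), and (C2) with $\alpha=1$ for that class. Put
\[
r_n=n^{-\{\tau+\min(\tau,\,\gamma,\,p/2)\}/(2\tau+p)} .
\]
Then, for all sufficiently large $n$,
\[
\frac{r_n}{\log n\,\log\log n}\ \lesssim\ \mathfrak M_n(\cR_{\gamma,L})\ \lesssim\ r_n(\log n)^{\I(p=2\gamma)},
\]
whereas
\[
\mathfrak M_n(\cR_{1,0})\lesssim n^{-\{\tau+\min(\tau,\,p/2)\}/(2\tau+p)},\qquad
\mathfrak M_n(\cR_{\rm all})\lesssim n^{-2\tau/(2\tau+p)} .
\]
In particular, if $\gamma<\min(\tau,p/2)$, then $\mathfrak M_n(\cR_{\gamma,L})$ exceeds both $\mathfrak M_n(\cR_{1,0})$ and $\mathfrak M_n(\cR_{\rm all})$ by a positive power of $n$.
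\end{theorem}

For example, take $p=10$ and $\tau=5$. A regret of order $n^{-1/2}$ is attainable for constant weights and for unrestricted weights, while the optimal exponent for Lipschitz weights is $3/10$. The separation is not caused by the dependence of (C2) on the weight class: the laws used to prove Theorem~\ref{thm:lower} satisfy (C2) for all three classes.

Informally, the mechanism is as follows. Suppose that the sources disagree in opposite directions for two groups of patients. To harm both groups, the weights must change across the region between them. Everyone in that intermediate region clearly benefits from treatment, but the source effects there differ by small oscillations. The weights can follow the oscillations or make the large change, and the derivative bound prevents them from fully doing both. The size of the oscillations therefore determines how many patients in one of the outer groups can safely be treated. This size is a nonsmooth functional of transport type, and an error in estimating it has a first-order cost. Neither constant nor unrestricted weights face such a choice.

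\section{Discussion}

Under the conditions of Theorem~\ref{thm:main}, the statistical difficulty of a robust ITR is not monotone in the size of the uncertainty set. The theorem also gives a threshold for choosing that set. If $\gamma\ge\min(\tau,p/2)$, smooth covariate-dependent deviations can be allowed while retaining the exponent obtained for constant deviations. Below this threshold they have a polynomial cost.

Several questions remain open. Our bounds differ by logarithmic factors, and we do not treat noninteger $\gamma$. For $\alpha<1$, the upper bound and the lower bound constructions still determine the exponent when $\alpha\tau\ge\min(\gamma,p/2)$; we do not claim sharpness otherwise. The procedure uses the accuracy of its pilot, and it takes $\delta$, $\gamma$ and $L$ as given. Adaptive tuning, a growing number of sources and numerical performance are not studied here.

\section*{Supplementary Materials}

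We write $C$ for positive constants that may change from line to line. We use the following consequence of the one-dimensional interpolation inequality, applied along coordinate lines. There is a constant $L_1=L_1(\gamma,L)$ such that
\begin{equation}\label{eq:lip}
\|\partial_j\rho_s\|_\infty\le L_1\qquad\text{for all }\rho\in\cR_{\gamma,L}\text{ and all }j,s.
\end{equation}

\subsection*{S1. Proof of Theorem \ref{thm:saddle}}

The set of ITRs is convex and weakly compact in $L^2(P^{(t)})$. The class $\cR_{\gamma,L}$ is convex and closed under uniform limits, so it is compact in the uniform norm by \eqref{eq:lip}. The function $V$ is bilinear and separately continuous. The minimax theorem \citep{sion58} gives $\max_d\min_\rho V=\min_\rho\max_dV$, with the extrema attained. Also $\max_dV(d,\rho)=E^{(t)}(f_\rho)_+$. For $\cR_{\rm all}$, the same conclusions follow from $W(d)=E^{(t)}(d\min_sG_s)$.

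Now $W^*=W(d^*)\le V(d^*,\rho^*)\le E^{(t)}f^*_+=W^*$. Equality forces $d^*=\I(f^*>0)$ on $\{f^*\neq0\}$. Since $W(d)\le V(d,\rho^*)$, inequality \eqref{eq:basic} follows. \qed

\subsection*{S2. Proof of Lemma \ref{lem:oracle}}

\noindent\textbf{Error of the objective.}
The projections $\Pi_j$ are uniformly bounded in the supremum norm and reproduce polynomials of degree less than $\gamma$. Taylor's theorem therefore gives
\begin{equation}\label{eq:approx}
\|\Pi_j\rho\|_\infty\le C,\qquad\|\rho-\Pi_j\rho\|_\infty\le CL2^{-j\gamma}\qquad(\rho\in\cR_{\gamma,L}).
\end{equation}
Fix $k$, condition on the pilot and on the earlier batches, and write $d'=\widehat d_{k-1}$. Let $P_k$ be the empirical measure of $I_k$. From \eqref{eq:Uhat},
\begin{align*}
(\widehat U_k-U)(d,\rho)={}&\int(d-d')\rho^\top(\widehat g-g)+\int d'(\rho-\Pi_J\rho)^\top(\widehat g-g)\\
&+\int d'(\Pi_J\rho)^\top\{\nabla\Phi(\widehat\theta)\theta-g\}+(P_k-P)\{d'(\Pi_J\rho)^\top\widehat\Gamma\}.
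\end{align*}
Euler's identity gives $\nabla\Phi(\widehat\theta)\widehat\theta=\Phi(\widehat\theta)$. Since $\Theta$ is convex,
\[
\nabla\Phi(\widehat\theta)\theta=\Phi(\widehat\theta)+\nabla\Phi(\widehat\theta)(\theta-\widehat\theta)=g+O(|\widehat\theta-\theta|^2).
\]
Thus, simultaneously for all $d$ and $\rho$,
\begin{equation}\label{eq:err}
|(\widehat U_k-U)(d,\rho)|\le\int e\,|d-d'|+\Xi_k,
\end{equation}
where
\[
\Xi_k=CL2^{-J\gamma}\int e+C\int|\widehat\theta-\theta|^2+\sup_{\rho}\big|(P_k-P)\{d'(\Pi_J\rho)^\top\widehat\Gamma\}\big|.
\]

\noindent\textbf{The empirical term.}
Write $\Pi_J\rho=\Pi_0\rho+\sum_{j=1}^J(\Pi_j-\Pi_{j-1})\rho$. On each cube $Q$ of level $j$, expand the $j$th summand in monomials rescaled to $Q$. By \eqref{eq:approx} and equivalence of norms on polynomials, the coefficients are at most $CL2^{-j\gamma}$ for $j\ge1$, and at most $C$ for $j=0$.

Let $\varphi$ be one of these monomials, extended by zero outside $Q$. Since $d'\widehat\Gamma$ is bounded,
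\[
E|(P_k-P)(d'\varphi\widehat\Gamma_s)|\le C\{P(X\in Q)/n_k\}^{1/2}.
\]
By Cauchy--Schwarz, $\sum_QP(X\in Q)^{1/2}\le2^{jp/2}$. Hence the supremum in $\Xi_k$ has expectation at most
\begin{equation}\label{eq:noise}
Cn_k^{-1/2}\Big\{1+L\sum_{j=1}^J2^{j(p/2-\gamma)}\Big\}.
\end{equation}

\noindent\textbf{Contraction.}
Put $R_k=\pi_0R(\widehat d_k)$ and $\Lambda=\int(e-|g^*|/8)_+$. By \eqref{eq:basic}, every $d$ satisfies
\[
\int e\,|d-d^*|\le\frac18\int|g^*||d-d^*|+\Lambda\le\frac{\pi_0R(d)}8+\Lambda .
\]
Apply \eqref{eq:err} to $d^*$ and to $\widehat d_k$. Near-optimality of $\widehat d_k$ and the triangle inequality give
\begin{align*}
R_k&\le2\int e\,|\widehat d_{k-1}-d^*|+\int e\,|\widehat d_k-d^*|+2\Xi_k+n^{-1}\\
&\le\tfrac14R_{k-1}+\tfrac18R_k+3\Lambda+2\Xi_k+n^{-1}.
\end{align*}
Therefore $R_k\le\frac27R_{k-1}+C(\Lambda+\Xi_k+n^{-1})$, and
\[
R_T\le(2/7)^TR_0+C\sum_{k=1}^T(2/7)^{T-k}(\Lambda+\Xi_k+n^{-1}).
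\]
Here $(2/7)^TR_0\le C/n$ and $n_k\ge n2^{k-T-3}$. Since $2\sqrt2/7<1$, the bounds \eqref{eq:noise} sum geometrically. Taking expectations and using $\pi_0\ge1/M$ proves the lemma. \qed

\subsection*{S3. Proof of Theorem \ref{thm:upper}}

The map $\Phi$ is Lipschitz on $\Theta$, so $Ee(x)^4\le C\varepsilon_n^4$. By (C1) and (C2), the set $\{|g^*|\le t\}$ has Lebesgue measure at most $Ct^\alpha$. Use $(e-t)_+\le\min(e,e^4/t^3)$, and split $\mathcal X$ into $\{|g^*|\le\varepsilon_n\}$ and the sets $\{2^j\varepsilon_n<|g^*|\le2^{j+1}\varepsilon_n\}$. This gives
\[
E\Lambda\le C\varepsilon_n^{1+\alpha}+C\sum_{j\ge0}2^{-3j}\varepsilon_n(2^{j+1}\varepsilon_n)^\alpha\le C\varepsilon_n^{1+\alpha}.
\]
The second term in Lemma~\ref{lem:oracle} is at most $C\varepsilon_n^2\le C\varepsilon_n^{1+\alpha}$. Since $2^{Jp}\asymp n\varepsilon_n^2$, the third is at most $CL\varepsilon_n(n\varepsilon_n^2)^{-\gamma/p}$. Finally,
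\[
n^{-1/2}\sum_{j=1}^J2^{j(p/2-\gamma)}\lesssim
\begin{cases}
\varepsilon_n(n\varepsilon_n^2)^{-\gamma/p},&p>2\gamma,\\
n^{-1/2}\log n,&p=2\gamma,\\
n^{-1/2},&p<2\gamma.
\end{cases}
\]
When $p=2\gamma$ we have $\varepsilon_n(n\varepsilon_n^2)^{-\gamma/p}=n^{-1/2}$, so \eqref{eq:upper} follows in all cases.

For $\cR_{\rm all}$, put $\underline g=\min_sg_s$. A least favorable $\rho^*$ satisfies $g^*\ge\underline g$ and $g^*_+=\underline g_+$ almost everywhere. Hence $|g^*|\le|\underline g|$. The rule $\I(\min_s\widehat g_s>0)$ can differ from $\I(\underline g>0)$ only where $|\underline g|\le e$. Its regret, multiplied by $\pi_0$, is thus at most
\[
\int|\underline g|\,\I(|\underline g|\le e)\le\int(2e-|\underline g|)_+\le2\Lambda .
\]
The bound on $E\Lambda$ completes the proof. \qed

\subsection*{S4. Two priors with matching moments}

We need one prior with an atom of constant mass and another whose first absolute moment is much smaller than the location of that atom.

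\begin{lemma}\label{lem:priors}
Let $c_0\in(0,1)$, let $N\ge2$ be an integer, and put $t_0=c_0/\{2N(1+\log N)\}$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $2N$ such that
\begin{equation}\label{eq:priors}
\nu_1(\{t_0\})\ge\tfrac14,\qquad\int|t|\,d\nu_0(t)\le c_0t_0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $z=Nt_0\le1/2$. By Lagrange interpolation, every polynomial $Q$ of degree at most $N$ satisfies
\[
Q(z^2)=\sum_{j=0}^N\lambda_jQ(j^2),\qquad\lambda_j=\prod_{0\le i\le N,\ i\ne j}\frac{z^2-i^2}{j^2-i^2}.
\]
We have $\sum_j\lambda_j=1$ and $\lambda_0>0$. For $j\ge1$,
\[
|\lambda_j|\le\frac{z^2}{j^2}\prod_{1\le i\le N,\ i\ne j}\frac{i^2}{|j^2-i^2|}
=\frac{z^2}{j^2}\cdot\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le\frac{2z^2}{j^2}.
\]
Thus $D:=\sum_j(\lambda_j)_+=1+\sum_j(\lambda_j)_-$ lies in $[1,2]$.

Under $\nu_0$, let $|t|=j/N$ with probability $(\lambda_j)_+/D$. Under $\nu_1$, let $|t|=t_0$ with probability $1/D$, and $|t|=j/N$ with probability $(\lambda_j)_-/D$. In both cases attach an independent fair sign. Odd moments vanish, and even moments up to order $2N$ agree by the interpolation identity. Finally, $\nu_1(\{t_0\})=1/(2D)\ge1/4$ and $\int|t|\,d\nu_0\le2z^2(1+\log N)/N=c_0t_0$.
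\end{proof}

\subsection*{S5. Proof of Theorem \ref{thm:lower}}

Write $\sD=(-\partial_1)^\gamma$. Call $v:\mathcal X\to[0,1]$ \emph{admissible} if it lies in $W^{\gamma,\infty}$ and its partial derivatives of order $\gamma$ are bounded by $L$. The admissible functions are exactly the first components of members of $\cR_{\gamma,L}$, as is seen from $\rho=(v,1-v,0,\dots,0)$.

\medskip\noindent\textbf{Step 1: Bump functions and constants.}

There is a smooth $\psi$, compactly supported in $(-\frac12,\frac12)^p$, whose partial derivatives of order $\gamma$ are bounded by one and which satisfies $\sD\psi=1$ on a nonempty open set. To construct it, take a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on an interval. Convolve it $\gamma$ times with the indicator of $[0,1]$. The result is compactly supported, and its $\gamma$th derivative is $\sum_j(-1)^j\binom\gamma j\varphi(\cdot-j)$. So a constant multiple $\psi_1$ of it has $|\psi_1^{(\gamma)}|\le1$, with $(-1)^\gamma\psi_1^{(\gamma)}=1$ on an interval. Now set
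\[
\psi(y)=t^\gamma\psi_1(y_1/t)\,\chi(y_2,\dots,y_p),
\]
where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one near the origin. All derivatives of order $\gamma$ other than $\partial_1^\gamma\psi$ are $O(t)$, so a small $t$ suffices.

Fix a smooth $\phi$ with values in $[0,1]$ that is supported where $\sD\psi=1$ and equals one on a set of volume $\kappa>0$. Define
\begin{gather*}
\ell=\min\Big(\frac12,\frac1L\Big),\qquad j_0=\frac{(\ell/4)^{\gamma-1}}{(\gamma-1)!},\qquad\eta=\frac{\kappa\ell j_0}{200},\qquad B=\max\Big(L_1+1,\frac2\eta\Big),\\
v_{\rm r}(x_1)=\frac{L(\ell-x_1)_+^\gamma}{\gamma!},\qquad b_0=v_{\rm r}(\eta),\qquad\zeta=v_{\rm r}(0)-b_0 .
\end{gather*}
The ramp $v_{\rm r}$ is admissible. Also $0<b_0\le1$, $\zeta>0$ and $\eta\le\ell/200$.

\medskip\noindent\textbf{Step 2: The family of laws.}

Choose smooth functions $b$ and $\Delta_0$ of $x_1\in[0,1]$ as follows. This is possible because $b_0-B\eta\le-1$.
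\begin{center}
\begin{tabular}{lll}
\toprule
Range of $x_1$ & $b$ & $\Delta_0$\\
\midrule
$[0,\eta]$ & $b_0-Bx_1$ & $-1$\\
$[\eta,2\eta]$ & at most $-1$ & in $[-1,0]$\\
$[2\eta,3\eta]$ & one zero $z_0$, with $b'(z_0)>0$ & $0$\\
$[3\eta,\ell]$ & $1$ & $0$\\
$[\ell,\ell+\eta]$ & $1$ & in $[0,1]$\\
$[\ell+\eta,1]$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

Let $h\le h_0$ be the reciprocal of an integer and let $0<\beta\le\beta_0$. The constants $h_0$ and $\beta_0$ are taken small enough for the requirements below, and $1/h_0$ is an integer. Consider the cubes of the grid of side $h$ that lie in $\{\ell/2\le x_1\le3\ell/4\}$, with centers $x^{(k)}$. If $h_0\le\ell/16$, their total volume is at least $\ell/8$. For $\vartheta_k\in[-1,1]$, put
\[
F(x)=\beta h^\gamma\sum_k\vartheta_k\,\phi\Big(\frac{x-x^{(k)}}h\Big),\qquad\Delta=\Delta_0+\partial_1^\gamma F .
\]
Then $\|\partial_1^\gamma F\|_\infty\le C\beta\le1/2$. Set
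\[
G_1=\sigma(b+\Delta),\qquad G_2=\dots=G_K=\sigma b,\qquad C_s=\frac{G_s-\delta K^{-1}\sum_jG_j}{1-\delta},
\]
where the constant $\sigma>0$ is small enough that $|C_s|\le1/2$ for all such $F$.

Define $P_\vartheta$ as follows. Let $X$ and $S$ be independent and uniform. For $S\ge1$, let $A$ be a fair coin, and let $Y\in\{-1,1\}$ have conditional mean $AC_S(X)$. Since $\omega_s=1/K$, the functions $G_s$ just defined agree with those of Section 3, and
\[
V(d,\rho)=\sigma\int d\,(b+v\Delta),\qquad v=\rho_1 .
\]
Let $P^\circ$ correspond to $F=0$. For large $M$, every $P_\vartheta$ satisfies (C1), and $\sup_x|\theta-\theta^\circ|\le C\beta$.

For every admissible $v$, the function $b+v\Delta$ has the following properties. For $x_1\le\eta$, its derivative in $x_1$ is at most $-1$, by \eqref{eq:lip}. On $[\eta,2\eta]$ it is at most $-1$. On $[2\eta,3\eta]$ it equals $b$. On $[3\eta,1]$ it is at least $1/2$. Consequently $\{|b+v\Delta|\le t\}$ has volume at most $Ct$, and (C2) holds with $\alpha=1$ for large $M$, whichever weights are least favorable.

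The same argument applies to constant $v$, and to $v=\I(\Delta<0)$, which is constant for $x_1\le\eta$. So (C2) holds for $\cR_{1,0}$ and $\cR_{\rm all}$ as well.

\medskip\noindent\textbf{Step 3: Upper bounds on the value of any rule.}

In Steps 3--5, all values and regrets are divided by $\sigma$, and we write $V(d,v)$. Put
\[
d_0=\I(x_1>z_0),\qquad W_0=\int bd_0,\qquad\mu(d)=\int_{x_1\le\eta}d .
\]
Integration by parts gives
\begin{equation}\label{eq:d0}
V(d_0,v)=W_0+\int_{x_1\ge\ell}v\Delta_0+\int F\,\sD v .
\end{equation}
For $x_1>\eta$, the rule $d_0$ treats exactly where $b+v\Delta>0$. Hence every $d$ satisfies
\begin{equation}\label{eq:anyd}
V(d,v)\le V(d_0,v)+\int_{x_1\le\eta}d\,(b_0-Bx_1-v).
\end{equation}

We use two test functions. The first is the ramp. The function $Bx_1+v_{\rm r}(x_1)$ is increasing, so $b_0-Bx_1-v_{\rm r}\le-\zeta$. Also $v_{\rm r}=0$ for $x_1\ge\ell$. By \eqref{eq:d0} and \eqref{eq:anyd},
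\begin{equation}\label{eq:test1}
W(d)\le W_0+L\int|F|-\zeta\mu(d).
\end{equation}

The second test function follows the oscillations. Let $\chi_1(x_1)\in[0,1]$ be smooth, supported in $[\ell/4,\ell]$, and equal to one on $[\ell/2,3\ell/4]$. Set
\[
v_{\rm o}(x)=Lh^\gamma\Big\{\|\psi\|_\infty\chi_1(x_1)-\sum_k\operatorname{sgn}(\vartheta_k)\,\psi\Big(\frac{x-x^{(k)}}h\Big)\Big\}.
\]
This function is nonnegative. Its derivatives of order $\gamma$ are bounded by $L$ inside the cubes and by $CLh^\gamma$ outside them. It is therefore admissible when $h_0$ is small. It vanishes for $x_1\le\eta$ and for $x_1\ge\ell$, and it satisfies $F\,\sD v_{\rm o}=-L|F|$. Thus
\begin{equation}\label{eq:test2}
W(d)\le W_0-L\int|F|+b_0\mu(d).
\end{equation}

\noindent\textbf{Step 4: Lower bounds on the optimal value.}

By \eqref{eq:d0}, $W^*\ge W(d_0)\ge W_0-L\int|F|$. Together with \eqref{eq:test1}, this gives
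\begin{equation}\label{eq:I}
R(d)\ge\zeta\mu(d)-2L\int|F| .
\end{equation}

Next, consider $d_w=d_0+\I(x_1\le w)$ for a small $w\in(0,\eta]$. Let $\chi_2\in[0,1]$ be smooth, equal to one on $[0,\ell+\eta]$ and equal to zero on $[\ell+2\eta,1]$. Define
\[
H(x_1)=\chi_2(x_1)\,\frac{x_1^\gamma-(x_1-w)_+^\gamma}{\gamma!}\ \ge0 .
\]
The derivatives of $H$ of orders $0,\dots,\gamma-1$ vanish at both endpoints. Moreover, $H^{(\gamma)}=\I(x_1\le w)+H_1$, where $H_1$ is supported in $[\ell+\eta,\ell+2\eta]$ and $|H_1|\le Cw$. For small $w$ we have $\Delta_0+H_1\ge0$ on $[\ell,1]$. Since $v\ge0$, integration by parts yields
\[
-\int_{x_1\le w}v+\int_{x_1\ge\ell}v\Delta_0=-\int H\,\sD v+\int_{x_1\ge\ell}v(\Delta_0+H_1)\ge-\int H\,\sD v .
\]
Using \eqref{eq:d0} and $|\sD v|\le L$, we obtain for every admissible $v$
\begin{equation}\label{eq:dw}
V(d_w,v)\ge W_0+b_0w-\tfrac12Bw^2-L\int|F-H| .
\end{equation}

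Because $H\ge0$, we have $|F-H|=|F|+H-2\min(F_+,H)$. On the support of $F$, the mean value theorem gives $H\ge j_0w$. It also gives $H\le wx_1^{\gamma-1}/(\gamma-1)!$ everywhere, so
\[
L\int H-b_0w\le Lw\,\frac{(\ell+2\eta)^\gamma-(\ell-\eta)^\gamma}{\gamma!}\le3L\eta w .
\]
Substitute these facts into \eqref{eq:dw}, use $W^*\ge W(d_w)$, and subtract \eqref{eq:test2}. The terms $L\int|F|$ cancel, and we obtain
\begin{equation}\label{eq:II}
R(d)\ge2L\int\min(F_+,j_0w)-3L\eta w-\tfrac12Bw^2-b_0\mu(d).
\end{equation}
Inequality \eqref{eq:I} penalizes treatment in $\{x_1\le\eta\}$ when $F$ is small. Inequality \eqref{eq:II} penalizes withholding it when $F$ is large.

\medskip\noindent\textbf{Step 5: Reduction to testing.}

Fix $c_0\in(0,1)$ with $2c_0(1+b_0/\zeta)\le\kappa\ell/64$. Suppose that $\nu_0,\nu_1$ satisfy \eqref{eq:priors} for some $t_0\in(0,1]$. Let $E_i$ denote expectation when the $\vartheta_k$ are drawn independently from $\nu_i$ and the data are drawn from $P_\vartheta$. Suppose also that the two marginal laws of the data have total variation distance $\mathrm{TV}\le c_0$. Put
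\[
u=t_0\beta h^\gamma,\qquad w=u/j_0,\qquad\bar\mu=\min\{\mu(\widetilde d),\,2Lu/b_0\}.
\]
Taking $\beta_0$ small makes $w$ small enough for Step 4.

Both \eqref{eq:I} and \eqref{eq:II} hold for $\widetilde d$ with $\bar\mu$ in place of $\mu(\widetilde d)$. For \eqref{eq:I} this is immediate. For \eqref{eq:II}, the right side is nonpositive whenever the truncation is active, while $R\ge0$.

By \eqref{eq:priors}, $E_0\int|F|\le c_0u$ and $E_1\int\min(F_+,u)\ge u\kappa\ell/32$. Also $3L\eta w=3Lu\kappa\ell/200$, and $Bw^2/2\le Lu\kappa\ell/100$ when $\beta_0$ is small. Therefore
\[
E_0R(\widetilde d)\ge\zeta E_0\bar\mu-2Lc_0u,\qquad
E_1R(\widetilde d)\ge\frac{Lu\kappa\ell}{32}-b_0E_1\bar\mu .
\]
The statistic $b_0\bar\mu$ does not depend on $\vartheta$ and takes values in $[0,2Lu]$. Hence $b_0(E_1\bar\mu-E_0\bar\mu)\le2Lu\,\mathrm{TV}\le2Lc_0u$. Combining these three inequalities gives
\begin{equation}\label{eq:reduction}
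E_1R(\widetilde d)+\frac{b_0}\zeta E_0R(\widetilde d)\ge\frac{L\kappa\ell}{64}\,t_0\beta h^\gamma .
\end{equation}

\noindent\textbf{Step 6: Choice of the priors.}

Condition on all the $(X_i,S_i,A_i)$, whose law does not depend on $\vartheta$. If $X_i$ lies in cube $k$, the likelihood ratio of $Y_i$ with respect to $P^\circ$ is $1+\vartheta_k\xi_i$. Under $P^\circ$, the $\xi_i$ are conditionally independent and centered, with $|\xi_i|\le C\beta$. Outside the cubes the ratio is one. Let $c_1>0$ be a sufficiently small constant.

For the first term in \eqref{eq:lower}, take $h=h_0$, $\beta=c_1n^{-1/2}$ and $t_0=1$. Let $\nu_0$ and $\nu_1$ be the point masses at zero and one. The chi-squared divergence between the two data laws is at most $(1+C\beta^2)^n-1$, so $\mathrm{TV}\le c_0$. Both laws belong to $\mathcal N(\varepsilon)$, and \eqref{eq:reduction} gives a lower bound of order $n^{-1/2}$.

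For the second term, take $\beta=c_1\varepsilon$, so that $|\xi_i|\le\varepsilon$ and $P_\vartheta\in\mathcal N(\varepsilon)$. Let $h$ be the largest reciprocal of an integer not exceeding $\min\{h_0,(n\varepsilon^2)^{-1/p}\}$. Then
\[
h\asymp(n\varepsilon^2)^{-1/p},\qquad nh^p\varepsilon^2\le1,\qquad h^{-p}\le Cn .
\]
Use the priors of Lemma~\ref{lem:priors} with $N=\lceil\log n\rceil$.

Let $N_k$ be the number of observations in cube $k$. The difference between the two mixture likelihood ratios in that cube is
\[
\sum_{|I|>2N}\Big\{\int t^{|I|}\,d(\nu_1-\nu_0)(t)\Big\}\prod_{i\in I}\xi_i,
\]
where $I$ ranges over subsets of those observations. The products are orthogonal under $P^\circ$. The conditional second moment of the sum is therefore at most $4\sum_{j>2N}\binom{N_k}j\varepsilon^{2j}$. Moreover, $E\binom{N_k}j=\binom njh^{pj}\le(nh^p)^j/j!$. By Cauchy--Schwarz, the expected conditional total variation distance in one cube is at most
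\[
\Big(\sum_{j>2N}\frac1{j!}\Big)^{1/2}\le\{(2N)!\}^{-1/2}.
\]
Both conditional mixture laws are products over the cubes. Hence
\[
\mathrm{TV}\le Cn\{(2N)!\}^{-1/2}\le n^{-1}
\]
for all large $n$, uniformly in $\varepsilon$. Since $t_0\asymp(\log n\log\log n)^{-1}$, inequality \eqref{eq:reduction} gives the second term in \eqref{eq:lower}.

\medskip\noindent\textbf{Step 7: A target fixed in advance.}

By linearity, $W^*-\min_\rho E_PV(\widetilde d,\rho)=R(\bar d)$, where $\bar d(x)=E_P\widetilde d(x)$. Apply \eqref{eq:I} and \eqref{eq:II} to $\bar d$ without truncation, and average over the second pair of priors in Step 6. We have $\mu(\bar d)=E_P\mu(\widetilde d)$ and $0\le\mu\le1$. Thus the two prior averages of $b_0\mu(\bar d)$ differ by at most $\mathrm{TV}\le n^{-1}$.

If $p\ge2\gamma$, then $u\gtrsim n^{-1/2}/(\log n\log\log n)$, so $n^{-1}\le2Lc_0u$ for large $n$. The calculation leading to \eqref{eq:reduction} now applies to $R(\bar d)$. \qed

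\subsection*{S6. Proof of Theorem \ref{thm:main}}

\noindent\textbf{Upper bounds.}
Let $h\asymp n^{-1/(2\tau+p)}$ be the reciprocal of an integer. Let $\mathcal K_h$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $\lceil\tau\rceil-1$ on the grid of side $h$. Define $\widehat\theta(x)$ as the average of $\mathcal K_h(x,X_i)Z_i$ over the pilot sample, truncated coordinatewise to $\Theta$.

Before truncation, the bias is at most $Ch^\tau$ by (C4). By (C1), the summands are bounded by $Ch^{-p}$ and have variance at most $Ch^{-p}$. The fourth central moment of their average is therefore at most $C\{(nh^p)^{-2}+(nh^p)^{-3}\}$. Truncation cannot increase the error, so (C3) holds with $\varepsilon_n=n^{-\tau/(2\tau+p)}$. For this choice,
\[
\varepsilon_n^2=n^{-\frac{2\tau}{2\tau+p}},\qquad n^{-1/2}=n^{-\frac{\tau+p/2}{2\tau+p}},\qquad
\varepsilon_n(n\varepsilon_n^2)^{-\gamma/p}=n^{-\frac{\tau+\gamma}{2\tau+p}} .
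\]
Theorem~\ref{thm:upper} with $\alpha=1$ gives all three upper bounds.

\medskip\noindent\textbf{Lower bound.}
Use the constructions of Section S5 with $\varepsilon=n^{-\tau/(2\tau+p)}$. Both choices in Step 6 satisfy $\beta\le Ch^\tau$. The bumps in $\partial_1^\gamma F$ are smooth and have disjoint supports, so their sum has bounded H\"older norm of order $\tau$. Thus (C4) holds for large $M$, and
\[
\mathfrak M_n(\cR_{\gamma,L})\gtrsim n^{-1/2}+\frac{n^{-(\tau+\gamma)/(2\tau+p)}}{\log n\,\log\log n}.
\]

It remains to prove the single-population bound $n^{-2\tau/(2\tau+p)}$, for which we use a standard hypercube argument. Keep the same design and outcome model, and give all sources the CATE
\[
f_\vartheta(x)=\frac12\Big\{x_1-\frac12+\beta\sum_k\vartheta_k\,\phi_0\Big(\frac{x-x^{(k)}}h\Big)\Big\},\qquad\vartheta_k\in\{-1,1\}.
\]
Here $h\asymp n^{-1/(2\tau+p)}$ is the reciprocal of an integer, and $\beta=c_2h^\tau$ for a small constant $c_2$. The points $x^{(k)}$ lie on $\{x_1=1/2\}$ and are the centers of $h^{-(p-1)}$ disjoint cubes of side $h$. The function $\phi_0\in[0,1]$ is smooth, supported in $(-\frac12,\frac12)^p$, and equal to one on $[-\frac14,\frac14]^p$.

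Since $\tau\ge1$, a small $c_2$ ensures that $\partial_1f_\vartheta\ge1/4$ and $|f_\vartheta|\le1/2$. Hence (C1), (C2) with $\alpha=1$, and (C4) hold for large $M$. On the set
\[
B_k=\{x:|x_1-\tfrac12|\le\beta/2,\ |x_j-x^{(k)}_j|\le h/4\text{ for }j\ge2\},
\]
which has volume $\beta(h/2)^{p-1}$, we have $\vartheta_kf_\vartheta\ge\beta/4$. Because the sources coincide,
\[
R(d)\ge\frac\beta4\sum_k\int_{B_k}|d-\I(\vartheta_k=1)| .
\]
Data laws that differ in one sign $\vartheta_k$ have Kullback--Leibler divergence at most $Cn\beta^2h^p$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$. Under independent fair signs, every procedure therefore satisfies $E|\widetilde d(x)-\I(\vartheta_k=1)|\ge1/4$ on $B_k$. Summing over $k$ gives $ER(\widetilde d)\gtrsim\beta^2\asymp n^{-2\tau/(2\tau+p)}$. The largest of the three lower bounds is at least of order $r_n/(\log n\log\log n)$. \qed

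\end{document}
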